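\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\VR}{\mathcal V_{\mathcal R}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{Exact Averaging in Open Multi-Agent Systems with Dynamic Directed Links, without Handoffs or Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Johansson and Rikos showed that the nodes of an open multi-agent system with dynamic directed links can compute the floor or ceiling of their average once the membership settles. Their algorithm needs feedback channels, knowledge of out-neighbors, and a handoff from every departing node to a remaining one. We remove all three requirements. In our randomized algorithm, anonymous nodes broadcast in synchronous steps, know no network parameter, and may leave without notice. The network must evolve independently of the random choices and have a finite \emph{mixing window} $\Delta$. This is an open-network version of the dynamic diameter, measured over the whole execution, and it is finite under their assumptions. If the membership settles at $N$ nodes, then with probability one all nodes eventually hold the exact average and $N$. The expected number of steps with a wrong output after settling is $O(\Delta(N+\log\Delta))$, also under bounded processing delays. Memory and messages are logarithmic with high probability. In this broadcast model, the bound on wrong steps is optimal up to a logarithmic factor. A second algorithm treats networks that never close, assuming a finite mixing window, a known input bound $M$, and a chain of communication that never dies out. With any prescribed confidence it outputs the rounded current average at all but finitely many of the times around which the turnover is at most a small multiple of $1/M$.
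\end{abstract}

\section{Introduction}

In an open multi-agent system (OMAS), nodes join and leave while a computation is running. Sensor fields, vehicle fleets and peer-to-peer networks are typical examples. A basic task is to compute the average of the values held by the nodes that are present \cite{HM,FF,Mak}.

Hu, Johansson and Rikos \cite{HJR} recently solved this task in finite time with quantized messages over dynamic directed links. Their algorithm QAOD circulates integer masses, following \cite{RHJ}. Their main theorem assumes a feedback channel on every link, knowledge of the out-neighbors that will remain, a time $k'$ after which the membership is fixed, and joint strong connectivity after $k'$. It states that QAOD reaches the floor or ceiling of the average if and only if every departing node has a remaining out-neighbor, to which it passes its mass. We call this the \emph{handoff condition}. To cope with processing delays, they also require advance notice of departures.

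These requirements exclude a sensor that breaks and a vehicle that drives out of range. A single such departure can bias the result permanently. Moreover, \cite{HJR} gives no bound on the convergence time, which can be exponential (Remark~\ref{rem:exp}). For networks that never close, it computes the average over all past participants and not over the present ones.

\medskip\noindent\textbf{Main Contributions.}
We show that handoffs are not needed to solve the problem. Our nodes are anonymous and randomized, and they broadcast in synchronous steps without knowing who listens. Links and membership are independent of the random choices. Connectivity is measured by a mixing window $\Delta$ that the nodes need not know (Assumption~\ref{as:mix}). It is finite under the assumptions of \cite{HJR}, although it can grow with $k'$ if the early network is badly connected (Proposition~\ref{prop:window}).
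\begin{itemize}
\item If the membership settles at $N$ nodes, algorithm EASD computes the exact average and $N$ in finite time with probability one. It needs no handoff, feedback or knowledge of neighbors. The expected number of wrong steps after $k'$ is $O(\Delta(N+\log\Delta))$, and memory and messages are logarithmic with high probability (Theorem~\ref{th:main}).
\item The same guarantees hold under unknown bounded processing delays, with no notice of departures (Theorem~\ref{th:delay}).
\item Algorithm QTSD tracks the rounded \emph{current} average in a network that never closes. It needs a known input bound $M$ and a chain of communication that never dies out. With sketches of $B$ bits, its response time is $W=O(\Delta(1+M^2/B))$. Consider the times within $W$ steps of which at most a fraction $\varepsilon/M$ of the nodes change, for a small constant $\varepsilon$. At all but $O(W\log\Delta)$ of them the output is correct with a prescribed constant confidence (Theorem~\ref{th:track}).
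\item In the broadcast model, the bound for EASD is optimal up to a logarithmic factor. The response time $W$ is optimal up to a constant factor when $M$ is large, the network may have $M^2$ nodes, and $B$ is at least logarithmic (Theorem~\ref{th:lower}). Without handoffs, a finite window, $\Omega(\log\Delta)$ bits of memory and some dependence on the network before $k'$ are all necessary when $\Delta$ is unknown (Theorem~\ref{th:limits}).
\end{itemize}

The main difficulty is that a silent node may have left or may only be slow. With bounded memory, the waiting time can be increased only finitely often. It must therefore grow when it is too short, but not merely because nodes keep leaving. We give a local rule with both properties.

\medskip\noindent\textbf{Paper Organization.}
Section~\ref{sec:rel} reviews earlier work, and Sections~\ref{sec:not} and~\ref{sec:prob} give the model and the problems. Sections~\ref{sec:exact}--\ref{sec:track} present the algorithms and Section~\ref{sec:lim} the lower bounds. The proofs are in the appendices.

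\section{Related Works}\label{sec:rel}

Averaging in OMAS has been studied through gossip \cite{HM}, dynamic consensus \cite{FF}, and ratio consensus with acknowledgements \cite{Mak}. These methods exchange real numbers and give asymptotic or approximate guarantees. The size of an open anonymous network is estimated by max-consensus in \cite{DFG}. The closest work to ours is \cite{HJR}.

Deterministic anonymous nodes cannot compute the average by broadcast if they know nothing about their out-neighbors \cite{HT}, so our model requires randomization. With out-degree information, history trees give exact algorithms for closed directed networks, using large messages \cite{Vig,DV26}. For undirected networks, Di Luna and Viglietta \cite{DV24} give a self-stabilizing algorithm, which recovers from departures, and a finite-state algorithm. They obtain both properties together when the size and the connectivity window are known. Charron-Bost and Lambein-Monette \cite{CL}, building on \cite{MS}, approximate the average in closed directed networks without out-degrees, with a positive probability of error. Table~\ref{tab} summarizes the comparison.

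Several of our ingredients are known. Summing values one at a time by max-consensus appears in \cite{OSH}, with identifiers and a known diameter bound. Lengthening a timeout after a mistake is the standard way to build a failure detector \cite{CT}, and \cite{CP} synchronizes finite clocks adaptively under an unknown dynamic diameter. Castronuovo, Dennunzio and Margara \cite{CDM} run floods of guessed length, compare the results between neighbors, and double the guess. Their networks are closed and undirected, their nodes start together, and their stabilizing algorithm doubles its guess forever. Our tracking sketch uses geometric maxima as in \cite{FM} and counts zero bits as in \cite{WVT}. Theorem~\ref{th:lower} adapts the Gap-Hamming argument of Kuhn and Oshman \cite{KO} for directed networks. The new parts are the mixing window, the proof that turnover cannot push the timeout beyond it (Lemma~\ref{lem:level}), the proof that failed floods are exposed over intermittent one-way links (Lemma~\ref{lem:test}), and the resulting guarantees for open networks.

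\begin{table}[ht]
\centering
\caption{Guarantees of algorithms without identifiers: (A) dynamic directed links, (B) directed links without out-degrees or feedback, (C) unannounced departures, (D) no known bound on size or connectivity window, (E) unrounded average in finite time with probability one, (F) memory bounded over time.}\label{tab}
\smallskip
\begin{tabular}{l|cccccc}
 &(A)&(B)&(C)&(D)&(E)&(F)\\\hline
QAOD \cite{HJR}&\checkmark&--&--&\checkmark&--&\checkmark\\
\cite{CL}&\checkmark&\checkmark&--&\checkmark&--&\checkmark\\
\cite{Vig}, directed&\checkmark&--&--&\checkmark&\checkmark&--\\
\cite{DV24}, self-stabilizing&--&--&\checkmark&\checkmark&\checkmark&--\\
\cite{DV24}, finite-state&--&--&--&\checkmark&\checkmark&\checkmark\\
\cite{DV24}, known parameters&--&--&\checkmark&--&\checkmark&\checkmark\\
\cite{CDM}, stabilizing&--&--&--&\checkmark&\checkmark&--\\
EASD&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark&\checkmark
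\end{tabular}
\end{table}

\section{Notation and Background}\label{sec:not}

\textbf{Notation.} We write $\log$ for $\log_2$. Tuples are ordered lexicographically, and the empty symbol $\bot$ is smaller than every tuple.

\subsection{OMAS with Dynamic Communication Links}

There is a set $\V'=\{v_1,\dots,v_n\}$ of $n\ge2$ potential participants. Node $v_j$ has an integer input $x_j$ with $|x_j|\le M$, where $M$ is a positive integer. At time $k=0,1,\dots$ a nonempty set $\V[k]\subseteq\V'$ is active, and its links form a digraph $\mathcal G_d[k]$. Step $k$ leads from time $k$ to time $k+1$. A node is \emph{remaining} in this step if it is active at both times, \emph{arriving} if it is active only at the second, and \emph{departing} if it is active only at the first.

We use the \emph{broadcast model}. In each step, every active node sends one message, and every remaining node receives the set of messages sent by its in-neighbors. It learns neither the senders nor the multiplicities. A sender learns nothing about its receivers. A lost message is modeled as an absent link. All nodes run the same program with private random numbers. The membership, the links and the delays are arbitrary, but they are fixed independently of these numbers.

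\subsection{Processing Delays}

As in \cite{HJR}, preparing the message for a given time may take up to $\bar\tau$ steps. Thus in step $k$ node $v_j$ has finished computing only its state for time $k-d_j[k]$, where $0\le d_j[k]\le\bar\tau$. It sends the message and shows the output of that state, and it knows its lag $d_j[k]$ by counting steps. It is silent if it arrived after time $k-d_j[k]$. Outside Proposition~\ref{prop:window} and Section~\ref{sec:delay} we take $\bar\tau=0$.

\subsection{Journeys}

The \emph{time-expanded digraph} has a vertex $(v,k)$ in \emph{layer} $k$ for each $v\in\V[k]$. If $v$ is remaining in step $k$, then $(v,k+1)$ receives an arc from $(v,k)$ and from $(u,k)$ for each in-neighbor $u$. If $v$ is arriving, it receives no arc.

A broadcast of $u$ in step $k$ with lag $d\ge1$ is represented by a path from $(u,k-d)$ through $d$ new vertices, called \emph{relays}, in layers $k-d+1,\dots,k$. The arcs to the receivers then leave the last relay instead of $(u,k)$.

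A \emph{journey} is a directed path, possibly of length zero. We write $y\leadsto y'$, and call $y$ an \emph{ancestor} of $y'$, if there is a journey from $y$ to $y'$.

\section{Problem Formulation}\label{sec:prob}

Let $q[k]=|\V[k]|^{-1}\sum_{v_j\in\V[k]}x_j$. The first problem is that of \cite{HJR}.

\smallskip\noindent\textbf{P1.} From some time $k_0$ on, each active node outputs $\lfloor q[k]\rfloor$ or $\lceil q[k]\rceil$.

\smallskip\noindent\textbf{P1e (exact version).} From some time $k_0$ on, each active node outputs the pair $\big(|\V[k]|,\sum_{v_j\in\V[k]}x_j\big)$.

\smallskip\noindent\textbf{P1t (tracking version).} While the membership keeps changing, the nodes that are present around time $k$ output $\lfloor q[k]\rfloor$ or $\lceil q[k]\rceil$ at time $k$, with a prescribed probability.

\smallskip
A solution of P1e gives $q[k]$ exactly, and so solves P1 with all nodes in agreement. We do not treat the historical average, which is problem P2 of \cite{HJR}.

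\section{Exact Average Consensus in OMAS with Silent Departures}\label{sec:exact}

We solve P1e under two assumptions.

\begin{assumption}[Finite openness]\label{as:close}
There are $k'$ and $\VR$ such that $\V[k]=\VR$ for all $k\ge k'$. We write $N=|\VR|$.
\end{assumption}

\begin{assumption}[Mixing window]\label{as:mix}
There is an integer $\Delta\ge1$ such that, for every $k$, all vertices $y_1,y_2$ in layer $k$ and all vertices $z_1,z_2$ in layer $k+\Delta$,
\[
y_1\leadsto z_1\ \text{ and }\ y_2\leadsto z_2\quad\Longrightarrow\quad y_1\leadsto z_2 .
\]
\end{assumption}

In words, information that survives for $\Delta$ steps reaches every node that has any information of that age. In a closed network without delays, the least such $\Delta$ is the dynamic diameter. The property persists for longer windows, as one sees by applying it to the first $\Delta$ steps of the two journeys. Our algorithms have an integer parameter $\ell_0\ge0$, equal to $0$ by default. \emph{In the theorems we take $\Delta$ to be a power of two with $\Delta\ge2^{\ell_0}$.} If a valid $\Delta$ is known, one can choose $\ell_0=\log\Delta$.

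Assumption~\ref{as:mix} adds nothing to the hypotheses of \cite[Theorems 1 and 2]{HJR}.

\begin{proposition}\label{prop:window}
Let Assumption~\ref{as:close} hold. Suppose that the steps from $k'$ on are divided into intervals of at most $T$ steps, each with a strongly connected union digraph. Then Assumption~\ref{as:mix} holds for every positive integer
\[
\Delta\ge k'+2\bar\tau+D(2T+\bar\tau),
\]
where $D=N-1$. If all the unions equal one nominal digraph, as in \cite{HJR}, one can take $D$ to be its diameter.
\end{proposition}

\noindent\textbf{PROOF.} See Appendix~\ref{app:window}.\hfill$\square$

\medskip
The term $k'$ appears only because nothing is assumed about the early network. Here are two examples without delays in which $\Delta$ does not depend on how long the turnover lasts.

First, suppose that a permanent core has dynamic diameter $\Delta_0$, and that every other active node has a link to the core and a link from it in each step. Then $\Delta_0+2$ is a mixing window, whatever the turnover.

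Second, suppose that the remaining nodes induce a strongly connected digraph in each step, and that at most $n$ arrivals occur in any $2n$ steps. Then $2n$ is a mixing window. Indeed, while a piece of information survives and some active node lacks it, one such node learns it or departs in each step. This can happen at most $2n-1$ times within the window, so at some time all active nodes have it.

\subsection{Distributed Exact Averaging Algorithm}\label{sec:alg}

The algorithm has two parts. A \emph{frame procedure} divides time into frames and floods one item per frame. A \emph{census} uses these floods to add up the inputs.

Each potential participant $v_j$ draws once, and keeps with its input, a \emph{priority} $\Gamma_j$ with
\[
\Pp(\Gamma_j\ge g)=(3/4)^g,\qquad g=0,1,\dots
\]
An active node stores and broadcasts a message $(\ell,a,s,p)$.
\begin{itemize}
\item The \emph{level} $\ell$ sets the frame length $L=2^\ell$.
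\item The \emph{clock} $a$ lies in $\{0,\dots,2L-1\}$. The message is \emph{mature} if $a\ge L$.
\item The \emph{record} $s=(c,\sigma,c^*,\sigma^*,\bar p)$ holds the count and sum of the running census, those of the last finished census, and the final payload $\bar p$ of the last frame. The blank record is $s_\varnothing=(0,0,0,0,\bot)$.
\item The \emph{payload} $p$ is a pair (tag, key). The \emph{join} of payloads takes the largest tag and the largest key. We also write $\bot$ for the empty payload $(\bot,\bot)$.
\end{itemize}
Privately, $v_j$ keeps a \emph{rank} $r_j$, a flag saying whether it is \emph{pending}, and its last key.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: EASD (Exact Averaging with Silent Departures), at node $v_j$}
\smallskip\hrule\medskip

\noindent\textbf{Arriving Strategy} (also used at time $0$). Take the message $(\ell_0,0,s_\varnothing,\bot)$, set $r_j=0$, and be not pending.

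\smallskip\noindent\textbf{Departing Strategy.} None.

\smallskip\noindent\textbf{Remaining Strategy.} Among the node's own message and those it receives, keep the ones of highest level $\ell$.
\begin{enumerate}
\item \emph{Merge.}
\begin{enumerate}
\item If none of them is mature, adopt the one with the largest clock.
\item If the mature ones all have the same clock $a$ and record $s$, adopt $(\ell,a,s,p)$, where $p$ is the join of their payloads.
\item Otherwise there is a \emph{conflict at level $\ell$}. Adopt $(\ell+1,0,s_\varnothing,\bot)$ and skip Step 2.
\end{enumerate}
A node whose level has changed stops being pending.
\item \emph{Advance.} Increase $a$ by one. If $a=2L$, \emph{commit} and set $a=L$. If now $a=L$, \emph{start a frame}.
\end{enumerate}

\noindent\textbf{Start a frame.} If $c=0$, become pending. Replace $p$ by the node's \emph{contribution}. Its tag is $(\Gamma_j,\beta)$, where $\beta$ is a fresh fair bit. Its key is $\bot$ if the node is not pending. Otherwise its key is $(r_j,\nu,x_j)$, where $\nu$ is fresh and uniform on $\{1,\dots,R\}$ with
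\[
R=16\,(1+\max\{c,c^*\})^2 .
\]

\noindent\textbf{Commit.} Set $\bar p=p$.
\begin{itemize}
\item If the key of $p$ is $(r,\nu,x)$, add $1$ to $c$ and $x$ to $\sigma$. A pending node that contributed exactly this key sets $r_j=c$ and stops being pending.
\item If the key of $p$ is $\bot$, the census ends. Set $(c^*,\sigma^*)=(c,\sigma)$ and then $(c,\sigma)=(0,0)$.
\end{itemize}

\noindent\textbf{Output.} $(c^*,\sigma^*)$.
\smallskip\hrule\medskip

\noindent\textbf{Intuition.}
When floods succeed, each frame counts one pending node. Nodes of equal rank are separated by the numbers $\nu$. Once the ranks are distinct they stay distinct, and the census is no longer affected by chance. Each census starts from zero, so departed nodes are forgotten.

When frames are too short, nodes commit different payloads. A conflict then doubles the frame length. The disagreement may be overwritten before any link reveals it, and the tags guard against this. Only a few nodes share the top priority, so a fixed one of them often has the strictly largest tag. In such a frame, the nodes that it reached and those that it missed are certain to commit different records.

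\subsection{Correctness Analysis of EASD}

Let $\Gamma=\max_j\Gamma_j$, so that $\Pp(\Gamma\ge g)\le n(3/4)^g$. Let $K$ be the number of times $k\ge k'$ at which some active node has a wrong output.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:close} and~\ref{as:mix} hold, and let all nodes execute EASD.
\begin{enumerate}
\item[(i)] Problem P1e, and hence P1, is solved with probability one. Moreover,
\[
\E[K]\le40\,\Delta\,(N+2+\log\Delta).
\]
\item[(ii)] At all times, every state and every message has $O(\log(nM\Delta)+\log(2+\Gamma))$ bits.
\item[(iii)] If $\ell_0=\log\Delta$, then for each integer $i\ge1$, with probability at least $1-2^{-i}$, all outputs are correct from time $k'+3\Delta+(2i+1)(N+1)\Delta$ on.
\end{enumerate}
\end{theorem}

\noindent\textbf{PROOF.} See Appendices~\ref{app:frames} and~\ref{app:main}.\hfill$\square$

\begin{remark}[Comparison with \cite{HJR}]
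By Proposition~\ref{prop:window}, Theorem~\ref{th:main} applies to every network covered by \cite[Theorem~1]{HJR}, whether or not the handoff condition holds. There is no contradiction, since their necessity statement concerns QAOD alone. Part (i) counts wrong steps and does not bound the time of the last one. Theorem~\ref{th:limits}(c) shows that no bound on $k_0-k'$ in terms of $\Delta$ is possible when $\Delta$ is unknown.
\end{remark}

\begin{remark}[QAOD can be exponentially slower]\label{rem:exp}
Take the closed static digraph with arcs $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i>1$. Let $n\ge256$, $x_n=256$, and all other inputs be $0$, so the average is at most $1$. In QAOD each node splits its mass into nearly equal pieces, keeps one, and sends each other piece to a uniformly chosen out-neighbor or to itself. There are $n$ moving pieces, initially one per node. From $v_i$, $1<i<n$, a piece reaches $v_n$ before $v_1$ with probability $2^{i-n}$. Thus the expected number of entries into $v_n$ in $k$ steps is at most $1+nk2^{2-n}$. For $k\le2^{n-2}/n$, there are at most $7$ entries with probability at least $3/4$. Pieces are nonnegative, so after $h\le7$ entries the estimate of $v_n$ is at least $2^{8-h}\ge2$, which is wrong. On the same network EASD has $\E[K]=O(n^2)$.
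\end{remark}

\section{Exact Average Consensus with Processing Delays}\label{sec:delay}

\subsection{Distributed Algorithm with Delay Compensation}

A node attaches its lag $d$ to its message. Before merging, a receiver applies Advance $d$ times to that message, using the contribution $\bot$ at frame starts and leaving its own private variables unchanged. Everything else is as in EASD. In particular, nodes need not know $\bar\tau$ or their own departure times.

\subsection{Correctness Analysis}

\begin{theorem}\label{th:delay}
Let Assumption~\ref{as:close} hold, and let Assumption~\ref{as:mix} hold for the time-expanded digraph with relays, with $\Delta\ge\bar\tau$. Then EASD with delay compensation satisfies Theorem~\ref{th:main}, with $\bar\tau$ added to the time in (iii). The queue of unprocessed messages is not counted in (ii).
\end{theorem}

\noindent\textbf{PROOF.} See Appendix~\ref{app:delay}.\hfill$\square$

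\section{Quantized Average Tracking over Indefinitely Open Networks}\label{sec:track}

We now drop Assumption~\ref{as:close} and solve P1t. In its place we require that the network never loses all of its memory.

\begin{assumption}\label{as:live}
There is an infinite journey that starts in layer $0$.
\end{assumption}

This holds if one node stays forever, but it does not require such a node.

\subsection{Distributed Tracking Algorithm}

The nodes are given $M$, a sketch length $B\ge1$ and a cycle length $H$. Put $\xi_j=(x_j+M)/(2M)\in[0,1]$.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 2: QTSD (Quantized Tracking with Silent Departures), at node $v_j$}
\smallskip\hrule\medskip

\noindent\textbf{Arriving, Departing and Remaining Strategies.} As in EASD, without ranks and flags. The payload is a tag and two vectors $U,U'\in\{0,1\}^B$, which are joined by bitwise OR. The record is $(i,g,z,z',\hat q,\bar p)$, with blank value $(0,0,0,0,0,\bot)$.

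\smallskip\noindent\textbf{Start a frame.} Contribute the tag $(\Gamma_j,\beta)$ as before. With $\pi=(3/4)^g$, draw all bits independently: each bit of $U$ is $0$ with probability $e^{-\pi}$, and each bit of $U'$ is $0$ with probability $e^{-\pi\xi_j}$.

\smallskip\noindent\textbf{Commit.} Set $\bar p=p$. Add the numbers of zeros in $U$ and $U'$ to $z$ and $z'$, and add $1$ to $i$. If $i=H$, the \emph{cycle} ends. Then set $\hat q$ to the integer in $[-M,M]$ nearest to
\begin{equation}\label{eq:est}
M\left(2\,\frac{\ln(z'/(BH))}{\ln(z/(BH))}-1\right),
\end{equation}
rounding ties down, or to $0$ if \eqref{eq:est} is undefined. Set $g$ to the priority in the tag of $p$, and reset $i,z,z'$ to $0$.

\smallskip\noindent\textbf{Output.} $\hat q$.
\smallskip\hrule

\subsection{Correctness Analysis of QTSD}

Let $W=(2H+3)\Delta$. For $k\ge W$, let $S_k$ be the set of nodes active throughout $[k-W,k+W]$, and let $A_k$ be the set of nodes active at some time in this interval. Call $k$ \emph{$\varepsilon$-calm} if
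\[
|A_k|\le(1+\varepsilon/M)\,|S_k| .
\]

\begin{theorem}\label{th:track}
For every $\delta\in(0,1)$ there are $\varepsilon,C>0$, depending only on $\delta$, with the following property. Let Assumptions~\ref{as:mix} and~\ref{as:live} hold, and let all nodes execute QTSD with $H=\lceil CM^2/B\rceil$. Then there is a nonrandom set of at most $CW(\log\Delta-\ell_0)$ times such that, at every $\varepsilon$-calm time $k$ outside this set,
\[
\Pp\big(\text{all nodes of $S_k$ output the same value in }\{\lfloor q[k]\rfloor,\lceil q[k]\rceil\}\big)\ge1-\delta .
\]
For fixed $\delta$, states and messages have $O(B+\log(M\Delta)+\log(2+\Gamma))$ bits at all times.
\end{theorem}

\noindent\textbf{PROOF.} See Appendix~\ref{app:track}.\hfill$\square$

\begin{remark}
For given $\Delta$, the response time $W=O(\Delta(1+M^2/B))$ does not depend on $n$. The number of nodes that may be replaced in each window is proportional to the size of the network. If $\ell_0=\log\Delta$, there are no exceptional times.
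\end{remark}

\section{Fundamental Limitations}\label{sec:lim}

\subsection{Time}

\begin{theorem}\label{th:lower}
There are constants $c_0,m_0>0$ such that the following holds for all integers $m\ge m_0$ and $T,B\ge1$. Consider the closed networks with at most $2m+2$ nodes that satisfy the hypothesis of Proposition~\ref{prop:window} with window $T$ and a nominal digraph of diameter at most $3$. The task is either the exact average of inputs in $\{0,1\}$, or the floor or ceiling of the average of inputs in $\{0,M\}$, where $M\ge16\sqrt m$.

Take an algorithm in the broadcast model whose messages, on each such network, all have at most $B$ bits with probability at least $11/12$. It may use identifiers, unlimited memory, and the values of $m,M,T$.
\begin{enumerate}
\item[(a)] If on each such network the outputs at time $k$ are correct with probability at least $3/4$, then $k\ge c_0T(1+m/B)$.
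\item[(b)] On some such network, $\E[K]\ge c_0T(1+m/B)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{PROOF.} See Appendix~\ref{app:lower}.\hfill$\square$

\medskip
These networks have $\Delta=O(T)$. Hence the bound of Theorem~\ref{th:main}(i) is, in the worst case, within a factor $O(\log(nM\Delta))$ of the best possible for its message size. Next, let $M$ be large, $n\ge M^2$ and $B\ge\log(M\Delta\log n)$. QTSD with $\delta=1/4$ and $\ell_0=\log\Delta$ then has messages of $O(B)$ bits with probability at least $11/12$, and it meets the hypothesis of (a) at time $W$. Taking $m=\lfloor M^2/256\rfloor$ shows that $W$ is optimal up to a constant factor. Theorem~\ref{th:lower} makes no claim about algorithms that use feedback or know their out-neighbors.

\subsection{The Cost of Dropping the Handoff Condition}

Consider two potential participants $u$ and $v$ with inputs $0$ and $4$. An \emph{exchange} is a step in which both links are present, and all other steps have no links. Let $\mathcal N_T$ be the closed network with exchanges in steps $T-1,2T-1,\dots$ Here an algorithm has a countable state set and a time-invariant randomized update rule, and its output is a function of its state.

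\begin{theorem}\label{th:limits}
Suppose that an algorithm solves P1 with probability one on every network on $\{u,v\}$ that satisfies Assumptions~\ref{as:close} and~\ref{as:mix}. Let $T\ge2$.
\begin{enumerate}
\item[(a)] On $\mathcal N_T$, node $u$ almost surely visits at least $T$ states.
\item[(b)] There is a network that follows $\mathcal N_T$ until $v$ departs, on which $\E[K]\ge(T-1)/2$.
\item[(c)] There is no function $f$ such that, on all these networks, the outputs are correct from time $k'+f(\Delta)$ on with probability at least $2/3$.
\item[(d)] There is a closed network with infinitely many exchanges on which the algorithm almost surely fails to solve P1.
\end{enumerate}
\end{theorem}

\noindent\textbf{PROOF.} See Appendix~\ref{app:limits}.\hfill$\square$

\medskip
The output of P1e alone takes $\Omega(\log(nM))$ bits. Together with (a), this shows that the term $\log(nM\Delta)$ in Theorem~\ref{th:main}(ii) is of optimal order. In (b) the final network is a single node, so $\E[K]$ must depend on the network before $k'$. By (d), Assumption~\ref{as:mix} cannot be weakened to connectivity that merely recurs.

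\section{Conclusions}

Once the membership of an OMAS with a finite mixing window settles, randomized anonymous nodes can compute the exact average without handoffs, feedback or knowledge of the network. Under slow perpetual turnover they can track the rounded current average.

Three questions remain open. A logarithmic factor separates Theorems~\ref{th:main} and~\ref{th:lower}. Our analysis does not cover links chosen in response to the nodes' random numbers. Finally, poor connectivity before $k'$ enters our bound multiplied by $N$, while Theorem~\ref{th:limits}(b) forces only an additive cost.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

Let $t\ge k'$, and suppose that some vertex has journeys to $(v,t)$ for all $v$ in a nonempty set $X\subseteq\VR$. From step $t+\bar\tau$ on, every broadcast by a node of $X$ carries a state of time at least $t$. The $2T$ steps that start with step $t+\bar\tau$ contain one of the given intervals. So by time $t+\bar\tau+2T$ the vertex also reaches all out-neighbors of $X$ in the union digraph of that interval. Repeating this $D$ times gives
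\begin{equation}\label{eq:flood}
(u,t)\leadsto(v,t')\qquad\text{for }u,v\in\VR,\quad t\ge k',\quad t'\ge t+D(2T+\bar\tau).
\end{equation}
Take two journeys from layer $k$ to layer $k+\Delta$. A journey has at most $\bar\tau$ consecutive relays. So the first contains a vertex $(u,t)$ with $k+k'\le t\le k+k'+\bar\tau$, and the second contains a vertex $(v,t')$ with $t'\ge k+\Delta-\bar\tau$. By \eqref{eq:flood}, $(u,t)\leadsto(v,t')$. This joins the start of the first journey to the end of the second.\hfill$\square$

\section{Properties of the Frame Procedure}\label{app:frames}

This appendix applies to both algorithms and uses only Assumption~\ref{as:mix}. The vertex $(v,k)$ carries the message of $v$ for time $k$. A relay carries the message of its predecessor after one Advance with contribution $\bot$. We say that a vertex commits, or starts a frame, if this happened while its message was computed.

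Levels never decrease along an arc. If both ends of an arc have the same level, then the head had no conflict. This gives the following fact.
\begin{itemize}
\item[(F)] Along a journey of constant level, a mature vertex is followed by a mature vertex. The clock moves by one, cyclically in $\{L,\dots,2L-1\}$, and the record changes only by commits. An immature vertex is followed by one with a larger clock, so the journey is mature after at most $L$ steps.
\end{itemize}

\begin{lemma}\label{lem:commit}
Let $y$ be a vertex of level $\ell$ in layer $t+L$ that commits. Let $P$ be the set of its mature ancestors of level $\ell$ in layer $t$. Then $P$ is nonempty, and all its vertices start a frame with the same record. The commit at $y$ is applied to this record and to the join of the contributions of $P$.
\end{lemma}

\begin{proof}
Let $(\ell,2L-1,s,p)$ be the result of Merge at $y$. For $1\le d\le L$, let $P_d$ be the set of mature level-$\ell$ ancestors of $y$ in layer $t+L-d$. We claim that $P_d$ is nonempty, that its vertices have clock $2L-d$ and record $s$, and that their payloads have join $p$.

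For $d=1$ this is rule 1(b). Suppose it holds for some $d<L$. Each vertex of $P_d$ has a clock above $L$, so it was produced by rule 1(b) and an Advance that changed only the clock. By (F), $P_{d+1}$ is exactly the set of mature level-$\ell$ predecessors of the vertices of $P_d$. The claim for $d+1$ follows. The case $d=L$ is the lemma.
\end{proof}

\begin{lemma}\label{lem:level}
No level exceeds $\log\Delta$.
\end{lemma}

\begin{proof}
Let $\ell=\log\Delta$, so $L=\Delta$. It suffices to show that any two mature level-$\ell$ vertices in one layer have the same clock and record, since then no conflict at level $\ell$ occurs.

For a level-$\ell$ vertex $y$ in layer $k$, let $k-d(y)$ be the earliest layer that contains a level-$\ell$ ancestor of $y$. If $y$ has no level-$\ell$ predecessor, then $d(y)=0$ and its clock is $0$. Otherwise $d(y)$ is one more than the largest value of $d$ among these predecessors. Merge then adopts the clock of a predecessor with this largest value, and induction on $k$ shows that the clock of $y$ is
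\[
d(y)\ \text{ if }d(y)<L,\qquad L+(d(y)\bmod L)\ \text{ otherwise.}
\]
Let $y,y'$ be mature level-$\ell$ vertices in layer $k$. Then $d(y),d(y')\ge\Delta$, so both have ancestors in layer $k-\Delta$. By Assumption~\ref{as:mix} they have the same ancestors in that layer, and therefore in all earlier layers. Hence $d(y)=d(y')=:d$, and their clocks agree.

For the records we use induction on $k$. If $d=L$, both records are blank. If $d$ is not a multiple of $L$, both are copied from mature level-$\ell$ vertices of layer $k-1$, which agree. Otherwise both vertices commit, and Lemma~\ref{lem:commit} applies to them with the same set $P$.
\end{proof}

In particular, every frame length $L$ divides $\Delta$.

\medskip\noindent\textbf{Bad times and test times.}
Fix $L$, a set $S$ of nodes and $u\in S$. Let $t$ be such that all nodes of $S$ are active throughout $[t,t+2\Delta]$. Call $t$ \emph{bad} if $(u,t)\not\leadsto(v,t+L)$ for some $v\in S$.

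For bad $t$, fix such a $v$ and a journey from $(v,t+L)$ to $(u,t+L+\Delta)$, which exists by Assumption~\ref{as:mix}. Let $y_i$ be its vertex in layer $t+iL$. Take the least $i\ge1$ with $(u,t+iL)\leadsto y_{i+1}$. Such an $i$ exists, since $i=\Delta/L$ has this property. The \emph{test time} of $t$ is $t^*=t+(i-1)L\in[t,t+\Delta)$. By construction,
\begin{equation}\label{eq:test}
(u,t^*)\not\leadsto y_i,\qquad (u,t^*+L)\leadsto y_{i+1},\qquad y_i\leadsto y_{i+1}.
\end{equation}
Badness and the test time depend only on the network and on $L,S,u,t$.

\begin{lemma}\label{lem:test}
Let $\gamma$ be a journey from layer $k_1$ to layer $k_2$ whose vertices are all mature and of level $\ell$. Let the nodes of $S$ be active throughout $[k_1,k_2]$, and let $u\in S$. Let $t\in[k_1+\Delta,k_2-3\Delta]$ be a time at which $\gamma$ starts a frame.
\begin{enumerate}
\item[(a)] For $v\in S$ and $k_1+\Delta\le k\le k_2-\Delta$, the vertex $(v,k)$ lies on a journey between the ends of $\gamma$. It is mature, has level $\ell$, and has the clock of $\gamma$ at time $k$.
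\item[(b)] If $t$ is not bad, all nodes of $S$ have the same record at time $t$.
\item[(c)] If $t$ is bad, then at time $t^*$ some node other than $u$ contributes a tag at least as large as that of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Assumption~\ref{as:mix} to $\gamma$ and the journey that stays at $v$, first on $[k_1,k]$ and then on $[k,k_2]$. The resulting journey has level $\ell$ at both ends and hence throughout. Now use (F).

(b) By (a), $(v,t+L)$ commits, and both $(u,t)$ and $(v,t)$ are mature level-$\ell$ ancestors of it. They have the same record by Lemma~\ref{lem:commit}.

(c) The vertices $y_i,y_{i+1}$ in \eqref{eq:test} lie on a journey from $(v,t)$ to $(u,t+L+\Delta)$. By (a) and (F), both have level $\ell$ and commit. Lemma~\ref{lem:commit} at $y_{i+1}$ shows that $y_i$ and $(u,t^*+L)$ have the same record. The record contains $\bar p$, so they committed the same tag. By Lemma~\ref{lem:commit} at $(u,t^*+L)$, this tag is at least the one that $u$ contributed at time $t^*$. By Lemma~\ref{lem:commit} at $y_i$, it was contributed by an ancestor of $y_i$ in layer $t^*$. This ancestor is not a relay, and by \eqref{eq:test} it is not $(u,t^*)$.
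\end{proof}

\begin{lemma}\label{lem:max}
Let $\mu$ be the number of nodes with the largest priority in a fixed nonempty set. Then $\E[2^\mu]\le4$.
\end{lemma}

\begin{proof}
Let $Z_g$ be the number of priorities in the set that are at least $g$. Since $\Pp(\Gamma_j=g)=\frac14\Pp(\Gamma_j\ge g)$, we have $\Pp(\mu=i)=4^{-i}\sum_{g\ge0}\Pp(Z_g=i)$ for $i\ge1$. The sequence $Z_g$ is a nonincreasing Markov chain that stays at $i$ with probability $(3/4)^i\le3/4$. So the sum is at most $4$, and $\E[2^\mu]\le4\sum_{i\ge1}2^{-i}=4$.
\end{proof}

From now on we imagine that the random numbers for every node and every time are drawn in advance. Those of time $t$ are used only if the node starts a frame at time $t$. Let $\F_k$ be generated by the priorities and the numbers of times up to $k$. Suppose that $u$ is one of the $\mu$ nodes of largest priority in a given set. Let $\mathcal T_t$ be the event that the bit $\beta$ of time $t$ is $1$ for $u$ and $0$ for the other $\mu-1$ nodes. Given $\F_k$, the events $\mathcal T_t$ with $t>k$ are independent and have probability $2^{-\mu}$. If the set contains $\V[t^*]$, then $\mathcal T_{t^*}$ is incompatible with the conclusion of Lemma~\ref{lem:test}(c).

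\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first bound the memory. We then analyze the census when all floods succeed, and finally count the wrong steps of the actual execution. Relays are allowed throughout.

\medskip\noindent\textbf{Memory.}
We show that $c\le n$ in every record. Fix a level $\ell$ and an integer $t$. Let $\Pi_i$ be the set of nodes that start a level-$\ell$ frame at time $t+iL$ with count $c=i$ and contribute a key other than $\bot$.

A node of $\Pi_{i+1}$ became pending at an earlier frame start, and it has since stayed active, pending and at level $\ell$. By (F) it belongs to $\Pi_i$. Now take a node of $\Pi_i$ with the largest key. If it stays active at level $\ell$ until time $t+(i+1)L$, then by Lemma~\ref{lem:commit} it commits its own key and stops being pending. In either case it is not in $\Pi_{i+1}$. So the sets $\Pi_i$ shrink strictly until they are empty, and $\Pi_n=\varnothing$. By Lemma~\ref{lem:commit}, a count of $n+1$ could arise only from a key contributed by such a set $\Pi_n$.

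Thus counts and ranks are at most $n$, sums are at most $nM$ in absolute value, and $\nu\le16(n+1)^2$. Lemma~\ref{lem:level} bounds levels and clocks. This proves (ii).

\medskip\noindent\textbf{Ideal frames.}
Call a frame \emph{ideal} if all nodes of $\VR$ start it with the same record and all commit the join of their $N$ contributions.

\begin{lemma}\label{lem:ideal}
Suppose that the nodes of $\VR$ have just started a frame with a common record and arbitrary ranks and flags, and that this frame and all later ones are ideal. Let $Y$ be the number of frames after which the output is correct forever. Then $\Pp(Y>(2i+1)(N+1))\le2^{-i}$ for all $i\ge0$. In particular, $\E[Y]\le5(N+1)$.
\end{lemma}

\begin{proof}
While some node is pending, each frame has at least one \emph{winner}, that is, a node that commits its own key. So every census ends within $N+1$ frames. Each census after the current one starts with all nodes pending. Call it \emph{clean} if no frame has two winners. A clean census gives the correct output and leaves distinct ranks. Distinct ranks give distinct keys, so all later censuses are clean. It remains to show that, whatever the past, the second of two consecutive full censuses is clean with probability at least $1/2$.

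Suppose that $h$ pending nodes have the largest rank in some frame. Each winner has the largest $\nu$ among them. So the expected number of winners is at most
\[
h\sum_{b=1}^R\frac1R\Big(\frac bR\Big)^{h-1}\le h\Big(\frac1h+\frac1R\Big)\le1+\frac NR .
\]
The final count of a census is $N$ minus its total number of surplus winners. In the first census, the frame with count $c$ has $R\ge16(1+c)^2$. The expected surplus is therefore at most $\frac N{16}\sum_{c\ge0}(1+c)^{-2}<N/8$. By Markov's inequality, this census ends with $c^*\ge N/2$ with probability at least $3/4$. In that case $R\ge4N^2$ throughout the second census, whose expected surplus is at most $N\cdot N/(4N^2)=1/4$. So the second census is clean with probability at least $9/16$.
\end{proof}

\noindent\textbf{Wrong steps at one level.}
Condition on the priorities. Let $u$ be a fixed one of the $\mu$ nodes of largest priority in $\VR$. We apply Lemma~\ref{lem:test} with $S=\VR$ and the journey that stays at $u$.

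Fix $\ell$. The times $k\ge k'$ at which $u$ has level $\ell$ form an interval. Node $u$ is immature at no more than the first $L\le\Delta$ of them. Let $[k_1,k_2]$ be the rest of the interval, if it is nonempty. Here $k_1$ is a stopping time and $k_2$ may be infinite.

A \emph{grid time} is a time $t\ge k_1+\Delta$ at which the clock of $u$, continued cyclically from $k_1$, equals $L$. Let $e_0<k_1+2\Delta$ be the first grid time. For $i\ge1$, let $b_i$ be the first bad grid time that is at least $e_{i-1}$, or $\infty$ if there is none. Put $e_i=b_i+\Delta$. If $b_i$ is finite, then $e_i$ is a grid time and the test time $b_i^*$ lies in $[b_i,e_i)$. All these times are $\F_{k_1}$-measurable, and the test times are distinct and larger than $k_1$.

Let $I$ be the least $i\ge0$ such that $b_{i+1}=\infty$ or $\mathcal T_{b_{i+1}^*}$ occurs. Then $\Pp(I\ge i\mid\F_{k_1})\le(1-2^{-\mu})^i$, so
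\begin{equation}\label{eq:I}
\E[I+1\mid\F_{k_1}]\le2^\mu .
\end{equation}
If $b_{I+1}$ is finite, Lemma~\ref{lem:test}(c) forces $b_{I+1}>k_2-3\Delta$. Hence $[k_1,k_2]$ is covered by
\begin{itemize}
\item the interval $[k_1,e_0)$ and, if $k_2<\infty$, the interval $(k_2-3\Delta,k_2]$;
\item the blocks $[b_i,e_i)$ for $1\le i\le I$;
\item the runs $[e_i,b_{i+1})\cap[k_1,k_2-3\Delta]$ for $0\le i\le I$.
\end{itemize}

No grid time in a run is bad. By Lemma~\ref{lem:test}(b), all nodes share the record at each of these times. Consider the frame between two consecutive ones. All nodes commit the same payload, because it is part of the record. By Lemma~\ref{lem:commit} this payload is a join of contributions, and it dominates the contribution of every node. So the frame is ideal.

Suppose that all nodes start a level-$\ell$ frame with a common record at time $e_i$. Continue from there with ideal frames only, using the same random numbers, and let $Y_i$ be the variable of Lemma~\ref{lem:ideal} for this continuation. If the supposition fails, run $i$ is empty and we put $Y_i=0$. During run $i$ the actual records agree with those of the continuation. So the wrong steps of this run lie in $[e_i,e_i+LY_i)$.

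The event $\{I\ge i\}$ is determined before time $e_i$, and $\E[Y_i\mid\F_{e_i}]\le5(N+1)$. With \eqref{eq:I}, this gives $\E[\sum_{i\le I}Y_i\mid\F_{k_1}]\le5(N+1)2^\mu$. The immature times, the two end intervals and the blocks have total length at most $6\Delta+I\Delta\le6\Delta(I+1)$. So, given the priorities, the expected number of wrong steps while $u$ has level $\ell$ is at most
\[
2^\mu\big(6\Delta+5(N+1)2^\ell\big).
\]

\noindent\textbf{Conclusion.}
Sum over $0\le\ell\le\log\Delta$ and use Lemma~\ref{lem:max}:
\begin{equation}\label{eq:K}
\E[K]\le24\Delta(1+\log\Delta)+40(N+1)\Delta .
\end{equation}
In particular $K$ is finite almost surely, which proves (i).

If $\ell_0=\log\Delta$, the level never changes, so $k_1\le k'+\Delta$ and $k_2=\infty$. By Assumption~\ref{as:mix} no grid time is bad. All frames from $e_0<k'+3\Delta$ on are therefore ideal, and Lemma~\ref{lem:ideal} gives (iii).\hfill$\square$

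\section{Proof of Theorem~\ref{th:delay}}\label{app:delay}

The $d$ Advance operations performed by a receiver produce exactly the messages carried by the $d$ relays of that broadcast. So the states that the nodes compute are those analyzed in Appendices~\ref{app:frames} and~\ref{app:main}. The attached lag takes $O(1+\log\Delta)$ bits.

The output shown at time $k$ belongs to a time in $[k-\bar\tau,k]$. This adds $\bar\tau$ to the time in (iii). For (i), Appendix~\ref{app:main} covers the wrong steps of each level by at most $3(I+1)$ intervals, where we merge the immature times with $[k_1,e_0)$. Extend each interval by $\bar\tau\le\Delta$ steps, and add the interval $[k',k'+\bar\tau)$. By \eqref{eq:I} and Lemma~\ref{lem:max}, this increases the right side of \eqref{eq:K} by at most $13\Delta(1+\log\Delta)$. The total is still at most $40\Delta(N+2+\log\Delta)$.\hfill$\square$

\section{Proof of Theorem~\ref{th:track}}\label{app:track}

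The bound on the number of bits follows from Lemma~\ref{lem:level}. Put $\theta=\delta/32$. The constant $\varepsilon\le\theta$ is chosen below. Fix an infinite journey $\gamma$ from layer $0$ and an $\varepsilon$-calm time $k$. Write $S=S_k$, $A=A_k$, $k_1=k-W+\Delta$ and $k_2=k+W$.

\medskip\noindent\textbf{Level changes.}
Let $\mathcal Q$ be the event that $\gamma$ has constant level on $[k-W,k+W]$, and let $\rho_k=1-\Pp(\mathcal Q)$. By Lemma~\ref{lem:level}, the level of $\gamma$ changes at most $\log\Delta-\ell_0$ times. Each change lies in at most $2W$ such intervals, so
\begin{equation}\label{eq:rho}
\sum_{k\ge W}\rho_k\le2W(\log\Delta-\ell_0).
\end{equation}
On $\mathcal Q$, the journey $\gamma$ is mature on $[k_1,k_2]$ by (F), and Lemma~\ref{lem:test} applies.

\medskip\noindent\textbf{Priorities.}
Let $g_A$ be the largest priority in $A$, attained by $\mu$ nodes, and put $\pi=(3/4)^{g_A}$. Let $\mathcal P$ be the event that some node $u\in S$ has priority $g_A$, that $2^\mu\le1/\theta$, and that $\theta\le\pi|A|\le1/\theta$.

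By symmetry, the first condition fails with probability at most $|A\setminus S|/|A|\le\theta$. By Lemma~\ref{lem:max}, the second fails with probability at most $4\theta$. For $0<w\le1$ we have $3w/4\le\Pp((3/4)^{\Gamma_j}\le w)\le w$. Hence $\Pp(\pi|A|<\theta)\le\theta$ and $\Pp(\pi|A|>1/\theta)\le e^{-3/(4\theta)}\le2\theta$. Altogether, $\mathcal P$ fails with probability at most $8\theta=\delta/4$. On $\mathcal P$ we fix $u$ by the smallest index, and we have $\lambda:=\pi|S|\in[\theta/2,1/\theta]$.

\medskip\noindent\textbf{Failed floods.}
If $\gamma$ is mature at time $k_1$, continue its clock and its counter $i$ cyclically from that time. This defines $\F_{k_1}$-measurable frame starts and cycle ends. Let $\mathcal B\in\F_{k_1}$ be the event that $\mathcal P$ holds, $\gamma$ is mature at time $k_1$, and some frame start in $[k_1+\Delta,k]$ is bad for $S$ and $u$.

On $\mathcal B$, let $t$ be the first such time. The event $\mathcal T_{t^*}$, taken for the set $A$, has conditional probability $2^{-\mu}\ge\theta$. By Lemma~\ref{lem:test}(c) it excludes $\mathcal Q$. Therefore $\Pp(\mathcal B)\le\rho_k/\theta$.

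\medskip\noindent\textbf{The sketch.}
Suppose that $\gamma$ is mature at time $k_1$, and consider the last cycle that ends by time $k$. This cycle and the frame before it lie in $[k-(2H+1)\Delta,k]=[k_1+\Delta,k]$. For each of its $H$ frames, generate vectors $U,U'$ for \emph{every} node of $A$ from the numbers drawn in advance, with the parameter $\pi=(3/4)^{g_A}$. Form the OR over $S$ and the OR over $A$, for $U$ and for $U'$. This gives four fractions of zeros.

Given $\F_{k_1}$, each fraction is an average of $BH$ independent bits. The means for $S$ are $e^{-\lambda}$ and $e^{-\lambda\xi}$, where $\xi$ is the average of $\xi_j$ over $S$. On $\mathcal P$, the means for $A$ differ from these by at most $\pi|A\setminus S|\le\varepsilon/(\theta M)$. Let $\mathcal D$ be the event that one of the four fractions differs from its mean by more than $\varepsilon/M$. By Chebyshev's inequality,
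\[
\Pp(\mathcal D)\le\frac{M^2}{BH\varepsilon^2}\le\frac\delta4\qquad\text{if }C\ge\frac4{\delta\varepsilon^2}.
\]

\noindent\textbf{The output.}
Suppose that $\mathcal Q$ and $\mathcal P$ occur and that $\mathcal B$ and $\mathcal D$ do not. By Lemma~\ref{lem:test}(a) and (F), the nodes of $S$ follow the frames and cycles of $\gamma$. By Lemma~\ref{lem:test}(b), they share the record at every frame start in $[k_1+\Delta,k]$. In the frame before our cycle, $u$ commits a tag of priority $g_A$. So the cycle uses $g=g_A$.

By Lemma~\ref{lem:commit}, each vector committed in the cycle by the nodes of $S$ dominates the contributions of all of $S$. It is also an OR of contributions made by nodes of $A$ with the same value of $g$. Thus the observed fractions $f=z/(BH)$ and $f'=z'/(BH)$ lie between the corresponding fractions for $A$ and for $S$. It follows that
\[
|f-e^{-\lambda}|\le\frac{2\varepsilon}{\theta M},\qquad|f'-e^{-\lambda\xi}|\le\frac{2\varepsilon}{\theta M}.
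\]
The function $(f,f')\mapsto\ln f'/\ln f$ is smooth on the compact rectangle
\[
\big[\tfrac12e^{-1/\theta},\tfrac12(1+e^{-\theta/2})\big]\times\big[\tfrac12e^{-1/\theta},1\big].
\]
Let $\Lambda$ be its Lipschitz constant there for the maximum norm. Its value at $(e^{-\lambda},e^{-\lambda\xi})$ is $\xi$. Choose $\varepsilon$, depending only on $\theta$, so small that $(f,f')$ must lie in the rectangle and $4\Lambda\varepsilon/\theta+2\varepsilon<1/2$.

Then \eqref{eq:est} is within $4\Lambda\varepsilon/\theta$ of $M(2\xi-1)$, the average input of $S$. Since $S\subseteq\V[k]\subseteq A$, this average is within $2M|A\setminus S|/|S|\le2\varepsilon$ of $q[k]$. So the common output is an integer at distance less than $1$ from $q[k]$, as required.

The probability of failure at time $k$ is thus at most $\delta/2+(1+1/\theta)\rho_k$. By \eqref{eq:rho}, this exceeds $\delta$ for at most $4\delta^{-1}(1+1/\theta)W(\log\Delta-\ell_0)$ values of $k$. Taking also $C\ge4\delta^{-1}(1+1/\theta)$ completes the proof.\hfill$\square$

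\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use the following theorem of Chakrabarti and Regev \cite{CR}. Alice holds $a\in\{0,1\}^m$ and Bob holds $b\in\{0,1\}^m$. Their Hamming distance $d$ is promised to be at least $m/2+\sqrt m$ or at most $m/2-\sqrt m$. Every public-coin protocol that decides which case holds, with probability at least $2/3$ on each input, communicates $\Omega(m)$ bits.

\medskip\noindent\textbf{The network.}
There are two hubs $w_A,w_B$ and $m$ further nodes, all with input $0$. The hub $w_A$ has links in both directions with each of the other $m+1$. For each $i$ with $a_i=1$ or $b_i=1$ there is also a source with input $M$, where $M=1$ for the exact task. This source hears only $w_A$. It is heard by $w_A$ if $a_i=1$ and by $w_B$ if $b_i=1$. The digraph has diameter at most $3$. Its links are present in steps $T-1,2T-1,\dots$ and absent otherwise.

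The number of sources is $J=(|a|+|b|+d)/2\le m$, where $|a|$ is the number of ones in $a$. The average is $\phi(J)=MJ/(J+m+2)$, and $\phi'\ge M/(8m)$ on $[0,m]$. For given $|a|$ and $|b|$, the possible values of $J$ in the two cases differ by at least $\sqrt m$. The averages therefore differ by at least $M/(8\sqrt m)$. This gap is positive for the exact task and at least $2$ for the rounded task. In both tasks a correct output determines the case.

\medskip\noindent\textbf{The simulation.}
The players exchange $|a|$ and $|b|$ and use public coins for all nodes. Alice simulates $w_A$ and Bob simulates $w_B$. In each step with links they exchange the two hub messages, and they abort if one has more than $B$ bits. Every other node hears only $w_A$ and does not know who hears it. So both players can simulate all these nodes, including all $m$ potential sources. Each player knows which sources its own hub hears.

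Reaching time $k$ costs $2(B+1)\lfloor k/T\rfloor+O(\log m)$ bits. Under the hypothesis of (a), the output of $w_A$ decides the case with probability at least $3/4-1/12=2/3$. For large $m$ this forces $\lfloor k/T\rfloor\ge1$ and $\lfloor k/T\rfloor=\Omega(m/B)$, which proves (a).

For (b), suppose that $\E[K]\le\kappa$ on all these networks, where $\kappa>0$. The players pick $k$ uniformly from $\{0,\dots,\lceil4\kappa\rceil-1\}$ with public coins. The output at time $k$ is wrong with probability at most $1/4$. The same argument gives $4\kappa=\Omega(T(1+m/B))$.\hfill$\square$

\section{Proof of Theorem~\ref{th:limits}}\label{app:limits}

Node $u$ must output $2$ if $v$ is active and $0$ otherwise. During steps without links it cannot tell which is the case. This is the usual indistinguishability argument for crash detection (cf.\ \cite{CT}). Below, $v$ always departs in a step without links. Every network in which $v$ departs for good satisfies both assumptions, by Proposition~\ref{prop:window}.

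(a) Let $s$ be a state that $u$ has with positive probability at some time $iT$. Node $v$ could depart in step $iT$. So some finite sequence of transitions without reception, each of positive probability, leads from $s$ to a state with output $0$. Fix a shortest such sequence, with $h(s)$ transitions. Its states are distinct.

By the conditional Borel--Cantelli lemma, the following holds almost surely for every $s$. If $u$ is in state $s$ at infinitely many times $iT$, then it follows the first $\min\{h(s),T-1\}$ transitions of the sequence infinitely often. If $u$ visits finitely many states, such an $s$ exists. The output $0$ occurs only finitely often, so $h(s)\ge T$. Hence $u$ visits $T$ distinct states.

(b) Choose $i$ so large that, on $\mathcal N_T$, node $u$ outputs $2$ from time $iT$ on with probability at least $1/2$. Now let $v$ depart in step $iT$, so that $k'=iT+1$. With probability at least $1/2$, node $u$ still outputs $2$ at the $T-1$ times $iT+1,\dots,iT+T-1$.

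(c) We may assume that $f$ takes nonnegative integer values. Let $\Delta'\ge f(1)+2$ be a power of two, and let $t\ge f(\Delta')$. In a first network, all steps before $t$ are exchanges and $v$ departs in step $t$. It has $\Delta=1$ and $k'=t+1$. A second network is closed, and all its steps except $t,\dots,t+f(1)$ are exchanges. It has window $\Delta'$ and $k'=0$. The output of $u$ at time $t+1+f(1)$ has the same distribution in both networks. It cannot equal both $0$ and $2$ with probability at least $2/3$.

(d) Choose exchange steps $t_1<t_2<\cdots$ inductively, with $t_1=0$. Given $t_1,\dots,t_i$, consider the network with these exchanges in which $v$ departs in step $t_i+1$. There is a time $t_{i+1}>t_i+1$ at which $u$ outputs $0$ with probability at least $1-2^{-i}$. The same bound holds in the closed network with all the exchanges $t_1,t_2,\dots$ By the Borel--Cantelli lemma, $u$ almost surely outputs $0$ infinitely often there.\hfill$\square$

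\end{document}
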